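# Asymptotic behaviour of the minimax quantiles of the quadratic deviation of density estimates

Claude

*Autonomous unpublished manuscript*

**Summary.** — A density belonging to an ellipsoid of an orthonormal system is estimated from $N$ observations. We assume a uniform convergence condition on the ellipsoid and a Szegő limit theorem for the system. We determine, with its exact constant, the smallest bound that any estimator can guarantee for its quadratic deviation with probability $1-\delta$, for all $\delta\le 1/2$ such that $\log(1/\delta)=o(N)$. The hypotheses hold for Sobolev balls of order $s>p/2$ on closed manifolds of dimension $p$, and for Legendre ellipsoids of order greater than one. On a manifold, the least favourable density is uniform at moderate confidence levels and ceases to be uniform at high ones.

## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be independent random variables with values in a compact metric space $\mathcal X$, with common density $f$ with respect to a Borel probability measure $\mu$. Let $\{\phi_j\}_{j\ge0}$ be a complete orthonormal system of $L^2(\mu)$ made of real continuous functions, with $\phi_0=1$. Put

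$$a_j=\int f\phi_j\,d\mu,\qquad \hat a_j=\frac1N\sum_{l=1}^N\phi_j(X_l),\qquad \hat f_{m,N}=1+\sum_{j=1}^m\hat a_j\phi_j .$$

The last function is Čencov's estimator [4]. León [12] gave conditions for the asymptotic normality of its quadratic deviation. His centering and variance are $m^{-1}\operatorname{tr}A_m(f)$ and $2m^{-1}\operatorname{tr}A_m(f)^2$, where

$$A_m(g)=\Big(\int g\,\phi_i\phi_j\,d\mu\Big)_{1\le i,j\le m}.$$

Such a theorem tells how large the deviation of one estimator is with a given probability. We ask how small it can be made by any estimator, the probability being allowed to approach one as $N$ grows.

Let $b_j>0$ be nondecreasing, with $b_j\sim j^\beta$ for some $\beta>0$, and let $Q>0$. Define

$$J(f)=\sum_{j\ge1}b_j^2a_j^2,\qquad \mathcal F=\{\text{densities } f\in L^2(\mu):\ J(f)\le Q\},$$

$$r_N(\delta)=\inf\Big\{r:\ \sup_{f\in\mathcal F}P_f\{\|\hat f-f\|^2>r\}\le\delta\ \text{ for some estimator }\hat f\Big\}.$$

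Thus $r_N(\delta)$ is the squared radius of the smallest confidence ball of fixed size and level $1-\delta$. We use two hypotheses.

**(H1)** The series $\sum_j b_j^{-2}\phi_j(x)^2$ converges uniformly on $\mathcal X$.

**(H2)** There is a probability measure $\omega$ with support $\mathcal X$ such that, for every continuous $g$,
$$\frac1m\operatorname{tr}A_m(g)\to\int g\,d\omega,\qquad \frac1m\operatorname{tr}A_m(g)^2\to\int g^2\,d\omega .$$

The second hypothesis prescribes the limits of León's two constants. For $z\ge0$ and $0\le\gamma\le1$, set

$$w(z,\gamma)=\frac{(1-z^2)_+}{1+z\sqrt{1-\gamma(1-z^2)}},\qquad 
\Psi(\gamma)=-\frac1\gamma\int_0^1\log\big(1-\gamma\,w(\xi^\beta,\gamma)^2\big)\,d\xi ,$$

with $\Psi(0)$ defined by continuity. For $g\in\mathcal F$ and $q,E\ge0$, set

$$T(g,q,t)=(2\beta+1)\,q^{\frac1{2\beta+1}}\Big(\frac1{2\beta}\int g\,\Psi(tg)\,d\omega\Big)^{\frac{2\beta}{2\beta+1}},$$

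$$\rho(g,q,E)=\inf_{0<t\le1/\|g\|_\infty}\Big\{\frac{2E}t+T(g,q,t)\Big\},\qquad 
\rho(E)=\sup_{g\in\mathcal F}\rho\big(g,Q-J(g),E\big).\tag{1.1}$$

Throughout, $n=N^{1/(2\beta+1)}$. Our main result, Theorem 3.4, is that under (H1) and (H2)

$$r_N(\delta_N)\sim\frac nN\,\rho\Big(\frac1n\log\frac1{\delta_N}\Big)\tag{1.2}$$

whenever $\limsup\delta_N<1$ and $\log(1/\delta_N)=o(N)$. The last condition is necessary for $r_N(\delta_N)$ to tend to zero.

When $\omega=\mu$, the value $\rho(0)$ is Pinsker's constant. At the other end, $\rho(E)\sim2BE$ as $E\to\infty$, where $B=\sup_{\mathcal F}\|f\|_\infty$. Formula (1.1) describes how the budget $Q$ is best shared, by an adversary, between two uses. A part $J(g)$ builds a smooth profile $g$, whose peaks make the noise heavier. The rest builds oscillations too fine to be recovered.

The exact asymptotics of the minimax *mean* deviation are due to Pinsker [14] for white noise and to Efromovich and Pinsker [6] for densities. Tsybakov [16] treated general loss functions in white noise, and Allard [1] recently obtained higher order terms for the mean in that model. The dependence on the confidence level was studied by DeVore, Kerkyacharian, Picard and Temlyakov [5] and by Ma, Verchand and Samworth [13], whose nonparametric bounds hold up to constant factors. For exact large deviation bounds in other regimes, see Puhalskii and Spokoiny [15]. We know of no exact constant for density estimation in the range $\log(1/\delta)\asymp n$, where the dimension and the confidence level contribute equally.

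As in [12], we compare the empirical coefficients with Gaussian variables and use the spectrum of $A_m$. Here the comparison must remain valid for probabilities of order $e^{-En}$. The upper bound uses an exponential quadratic criterion, an idea familiar from Jacobson's work in control theory [11]. The lower bound replaces the experiment by a less informative one, as in Haroutunian's sphere packing argument [9]. It then controls the posterior distribution by a logarithmic Sobolev inequality, in the spirit of [2]. The role of $\|g\|_\infty$ in (1.1) has a counterpart in the large deviations of Gaussian Toeplitz forms [3].

The theorem is applied to the three systems considered in [12]: trigonometric functions, spherical harmonics and Legendre polynomials. Finally, we study the densities which attain the supremum in (1.1).

## 2. ASSOCIATED GAUSSIAN VARIABLES

We assume (H1) and (H2) unless otherwise stated. The Euclidean norm is written $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2(\mu)$.

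By (H1) and Schwarz's inequality, the Fourier series of $f\in\mathcal F$ converges uniformly in $x$ and in $f$. Hence $\mathcal F$ is a compact convex subset of $C(\mathcal X)$, the function $J$ is lower semicontinuous on it, and $1<B<\infty$. Put $K_m=\sup_x\sum_{j=1}^m\phi_j(x)^2$. Since $K_m\le K_{m_0}+b_m^2\sup_x\sum_{j>m_0}b_j^{-2}\phi_j(x)^2$, we have

$$K_m=o(b_m^2),\qquad\text{and so}\qquad nK_m/N\to0\quad\text{if } m=O(n).\tag{2.1}$$

The function $w$ is continuous, takes values in $[0,1]$, and is nondecreasing in $\gamma$. It satisfies

$$(1-w)^2\le z^2(1-\gamma w^2),\qquad\text{with equality for } z\le1.\tag{2.2}$$

Expanding the logarithm shows that $\Psi$ is strictly increasing. It is finite at $1$, because $1-w(z,1)^2=4z^2/(1+z^2)^2$ for $z\le1$. By dominated convergence it is continuous on $[0,1]$, with $\Psi(0)=2\beta^2/((\beta+1)(2\beta+1))$. Note also that

$$T(g,q,t)=\inf_{\kappa>0}\Big\{\kappa^2q+\kappa^{-1/\beta}\int g\,\Psi(tg)\,d\omega\Big\}.\tag{2.3}$$

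**Lemma 2.1.** — *The function $\rho(g,q,E)$ is continuous on $\mathcal F\times[0,\infty)^2$. For a constant $C_0$ and all $q\le Q$,*
$$2\|g\|_\infty E\le\rho(g,q,E)\le2\|g\|_\infty E+C_0.\tag{2.4}$$
*The supremum in (1.1) is attained, and is unchanged if restricted to strictly positive $g$ with $J(g)<Q$. The function $\rho(E)$ is positive, continuous and strictly increasing.*

*Proof.* — Write $t=u/\|g\|_\infty$. Then $T$ is jointly continuous in $(g,q,u)$, for $u\in[0,1]$. The expression $\inf_{0<u\le1}\{x/u+G(u)\}$ is Lipschitz in $G\in C[0,1]$. As a function of $x\ge0$ it is concave, nondecreasing and upper semicontinuous, hence continuous. This proves the first assertion. The lower bound in (2.4) is immediate, and $u=1$ gives the upper bound.

Since $\rho(g,q,E)$ is nondecreasing in $q$, the number $\rho(E)$ is its maximum over the compact set $\{(g,q):0\le q\le Q-J(g)\}$. This gives attainment and continuity. The restriction is justified by replacing $g$ with $(1-\varepsilon)g+\varepsilon$. Lastly, $\rho(0)\ge T(1,Q,0)>0$, and $\rho(E+h)\ge\rho(E)+2h$ because $t\le1$. ∎

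We next choose coordinates in which the empirical coefficients are almost uncorrelated. Fix a continuous $g\ge0$ and numbers $0=\xi_0<\dots<\xi_{k_0}$. Put

$$I_k=\{j:\xi_{k-1}n<j\le\xi_kn\},\qquad m=\lfloor\xi_{k_0}n\rfloor .$$

Let $\Pi_k$ be the projection onto $\mathcal H_k=\operatorname{span}\{\phi_j:j\in I_k\}$. Let $\{e_i\}_{i\in I_k}$ be an orthonormal basis of $\mathcal H_k$ formed by eigenvectors of $\Pi_kg\Pi_k$. The eigenvalues $\lambda_i=\int ge_i^2\,d\mu$ lie in $[\min g,\max g]$.

**Lemma 2.2.** — *Under (H2) alone, for every continuous function $F$ and every $k$,*
$$\sum_{i=1}^m\|(g-\lambda_i)e_i\|^2=o(n),\qquad 
\frac1n\sum_{i\in I_k}F(\lambda_i)\to(\xi_k-\xi_{k-1})\int F(g)\,d\omega .$$

*Proof.* — If $P_l$ is the projection onto $\operatorname{span}(\phi_1,\dots,\phi_l)$, then (H2) gives
$$\|(I-P_l)gP_l\|_{HS}^2=\operatorname{tr}A_l(g^2)-\operatorname{tr}A_l(g)^2=o(l).$$
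Write $\Pi_k=P_{l'}-P_l$. Then $(I-\Pi_k)g\Pi_k=(I-P_{l'})g\Pi_k+P_lg\Pi_k$, and both terms have squared Hilbert–Schmidt norm $o(n)$. As $(g-\lambda_i)e_i=(I-\Pi_k)ge_i$, the first assertion follows.

On the range considered, $|F(a)-F(b)|\le\varepsilon+C_\varepsilon(a-b)^2$. Therefore $\sum_{I_k}F(\lambda_i)$ differs by $o(n)$ from $\sum_{I_k}\int F(g)e_i^2\,d\mu=\operatorname{tr}\Pi_kF(g)\Pi_k$. It remains to apply (H2) to $F(g)$. ∎

For the upper bound we need an inequality valid in every direction.

**Lemma 2.3.** — *Let $\eta>0$. There are orthonormal bases $\{e_i'\}_{i\in I_k}$ of the spaces $\mathcal H_k$ and numbers $0<s_i\le\|g\|_\infty+5\eta$ such that $s_i\le\lambda_i+5\eta$ for all but $o(n)$ indices, and*
$$\int\Big(\sum_ic_ie_i'\Big)^2g\,d\mu\le\sum_is_ic_i^2\qquad(c\in\mathbb R^m).$$

*Proof.* — Let $A=P_mgP_m$ and define $A^0$ by $A^0e_i=\lambda_ie_i$. By Lemma 2.2, $\|A-A^0\|_{HS}^2=o(n)$. So the eigenvectors of $A-A^0$ with eigenvalues outside $[-\eta,\eta]$ span a space $V_0$ of dimension $o(n)$.

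Round each $\lambda_i$ up to a multiple $\lambda_i'$ of $\eta$, and put $A'e_i=\lambda_i'e_i$. Group the $e_i$ according to their block and the value of $\lambda_i'$. The groups span a bounded number of orthogonal spaces $H$. Let $V$ be the sum of the projections of $V_0$ onto these spaces. Then $V\supset V_0$, $\dim V=o(n)$, and $V$ is invariant under $A'$.

Write $h=h_1+h_2$, with $h_1\in V$ and $h_2\perp V$. We have $\|(A-A')h_2\|\le2\eta\|h_2\|$ and $(A'h_2,h_1)=0$. Hence
$$(Ah,h)\le\|g\|_\infty\|h_1\|^2+(A'h_2,h_2)+4\eta\|h\|^2 .$$
In each $H$, choose a basis whose vectors belong to $V$ or to $V^\perp$. Take $s_i=\|g\|_\infty+4\eta$ in the first case and $s_i=\lambda_i'+4\eta$ in the second. ∎

**Lemma 2.4.** — *Let $h_1,\dots,h_m$ be any orthonormal basis of $\operatorname{span}(\phi_1,\dots,\phi_m)$. For $f\in\mathcal F$, put $\zeta_i=N^{-1/2}\sum_l\big(h_i(X_l)-\int h_if\,d\mu\big)$. Then*
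$$\log\mathbb E_fe^{\langle c,\zeta\rangle}\le\tfrac12\,e^{2|c|\sqrt{K_m/N}}\int\Big(\sum_ic_ih_i\Big)^2f\,d\mu .\tag{2.5}$$
*Moreover, for $x>0$, $0<\varepsilon<1$ and $B'=Be^{2x\sqrt{K_m/N}}$,*
$$P_f\{|\zeta|>x\}\le(3/\varepsilon)^m\exp\{-(1-\varepsilon)^2x^2/2B'\}.\tag{2.6}$$

*Proof.* — The variable $\langle c,\zeta\rangle$ is a sum of $N$ independent centered terms bounded by $2|c|\sqrt{K_m/N}$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ gives (2.5). For (2.6), take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^m$ points. In each of its directions, apply (2.5) with $|c|=(1-\varepsilon)x/B'$. ∎

We now introduce the Gaussian variables of the lower bound. Let $\lambda>0$, and let $U,U',U''$ be independent standard normal variables. Consider

$$\theta=\tau U,\qquad \nu=\alpha\theta+\sqrt v\,U',\qquad y=\nu+\sqrt\lambda\,U''.\tag{2.7}$$

Here $\theta$ stands for a coefficient of $f$. Its ordinary observation corresponds to $\alpha=1$ and $v=0$. The conditional variance of $\theta$ given $y$, and the mean Kullback divergence from the ordinary observation, are

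$$\mathsf l=\frac{\tau^2(\lambda+v)}{\alpha^2\tau^2+\lambda+v},\qquad 
\mathsf k=\frac12\Big[\frac{(1-\alpha)^2\tau^2+v}{\lambda}-\log\Big(1+\frac v\lambda\Big)\Big]\ge0 .$$

Fix a strictly positive $g\in\mathcal F$. A *channel* is a triple of functions $\tau\ge0$, $\alpha$, $v\ge0$ of $(\xi,\lambda)\in(0,\infty)\times[\min g,\max g]$. They are required to be continuous in $\lambda$ and constant in $\xi$ on the cells $(\xi_{k-1},\xi_k]$ of a finite partition, with $\tau=v=0$ beyond the last cell. Writing $[F]=\int_0^\infty\!\int F(\xi,g(x))\,\omega(dx)\,d\xi$, we associate with a channel the numbers

$$\mathsf J=[\xi^{2\beta}\tau^2],\qquad\mathsf K=[\mathsf k],\qquad\mathsf L=[\mathsf l].$$

**Lemma 2.5.** — *Let $q>0$ and $r<\rho(g,q,E)$. If $E>0$, there is a channel with $\mathsf J<q$, $\mathsf K<E$ and $\mathsf L>r$. If $E=0$, there is a channel with $\alpha=1$, $v=0$, $\mathsf J<q$ and $\mathsf L>r$.*

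*Proof.* — Alternating two channels on short intervals of $\xi$ shows that the set of triples $(\mathsf J,\mathsf K,\mathsf L)$ has a convex closure. Thus
$$W(q,E)=\sup\{\mathsf L:\ \mathsf J<q,\ \mathsf K<E\}$$
is concave and nondecreasing on $(0,\infty)^2$. For $E>0$ we must show that $W(q,E)\ge\rho(g,q,E)$, and we may suppose $W$ finite. Let $(\kappa^2,2/t)$ be a supergradient at $(q,E)$, where $\kappa\ge0$ and $0<t\le\infty$. Then

$$W(q,E)\ge\kappa^2q+\frac{2E}t+\sup\Big\{\mathsf L-\kappa^2\mathsf J-\frac2t\mathsf K\Big\},\tag{2.8}$$

the supremum being over all channels.

If $\kappa=0$, this supremum is infinite: take $\tau=\alpha=1$ and $v=0$ on a long interval. It is also infinite if $t\|g\|_\infty>1$. Indeed, for $\alpha=v=0$ the integrand is $\tau^2(1-\kappa^2\xi^{2\beta}-1/(t\lambda))$. The factor in parentheses is positive for small $\xi$ and for $\lambda$ near $\|g\|_\infty$, and $\omega$ has full support. Consequently $\kappa>0$ and $t\|g\|_\infty\le1$.

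For $z=\kappa\xi^\beta\in(0,1]$, put $\gamma=t\lambda$, $w=w(z,\gamma)$, $D=1-\gamma w^2$, and

$$\alpha=\frac{1-\gamma w}{D},\qquad \lambda+v=\frac\lambda D,\qquad \tau^2=\frac{\lambda w}{\alpha(1-w)}.\tag{2.9}$$

Then $\alpha^2\tau^2+\lambda+v=\lambda/(1-w)$ and $1-\alpha=\gamma w(1-w)/D$. Substitution gives
$$\mathsf l=\frac{\tau^2(1-w)}D,\qquad \frac2t\,\mathsf k=\frac{\tau^2w(1-w)}D+\frac1t\log D .$$
By (2.2), $\mathsf l-z^2\tau^2-2\mathsf k/t=-t^{-1}\log D$.

The functions (2.9) are continuous for $\varepsilon\le\xi\le\kappa^{-1/\beta}$, so they can be approximated uniformly there by channels. Letting $\varepsilon\to0$, we find that the supremum in (2.8) is at least $\kappa^{-1/\beta}\int g\Psi(tg)\,d\omega$. With (2.3), this settles the case $E>0$.

For $E=0$, use (2.9) with $\gamma=0$. Now $\alpha=1$, $v=0$, $w=(1-\kappa\xi^\beta)_+$, and $\mathsf J$ is a positive multiple of $\kappa^{-2-1/\beta}$. Choose $\kappa$ so that $\mathsf J=q$. Then
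$$\mathsf L=[\lambda w]=\kappa^2q+[\lambda w^2]\ge T(g,q,0)=\rho(g,q,0).$$
Remove a small interval $(0,\varepsilon)$ and approximate by a channel as before. ∎

## 3. MAIN THEOREM

We begin with upper and lower bounds in the neighbourhood of a fixed density.

**Proposition 3.1.** — *Let $g\in\mathcal F$, $q=Q-J(g)$, $E\ge0$ and $r>\rho(g,q,E)$. There are $\eta_g,c>0$ and linear estimators $\hat f^g$ such that, for large $N$,*
$$P_f\{N\|\hat f^g-f\|^2>rn\}\le e^{-(E+c)n}$$
*for all $f\in\mathcal F$ with $\|f-g\|_\infty\le\eta_g$.*

*Proof.* — By (2.3) and continuity, we can choose $\kappa>0$ and $0<t<1/\|g\|_\infty$ with

$$r>\frac{2E}t+\kappa^2q+\kappa^{-1/\beta}\int g\Psi(tg)\,d\omega .\tag{3.1}$$

Take $\eta>0$ small, with $t(\|g\|_\infty+7\eta)<1$. Let $\xi_k=k\eta$, and let $k_0$ be the first integer such that $\kappa\xi_{k_0}^\beta>1$. With the basis and the numbers of Lemma 2.3, put for $i\in I_k$

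$$z_i=(1-\eta)\kappa\xi_{k-1}^\beta,\qquad \sigma_i=s_i+2\eta,\qquad w_i=w(z_i,t\sigma_i),\qquad D_i=1-t\sigma_iw_i^2 .$$

The estimator is
$$\hat f^g=1+\sum_{i=1}^mw_i\Big(\frac1N\sum_le_i'(X_l)\Big)e_i' .$$
Let $\theta_i=\sqrt N\,(f,e_i')$, let $\zeta$ be as in Lemma 2.4 for this basis, and put $Z_i=w_i\zeta_i-(1-w_i)\theta_i$. Then
$$N\|\hat f^g-f\|^2=|Z|^2+N\sum_{j>m}a_j^2 .$$

Choose $j_0$ and then $\eta_g\le\eta$ so that $\|f-g\|_\infty\le\eta_g$ implies $\sum_{j\le j_0}b_j^2a_j^2\ge J(g)-\eta$. For large $N$ we have $z_j\le\kappa b_j/n^\beta$ when $j\le m$, and $1\le\kappa b_j/n^\beta$ when $j>m$. Also $z_i$ is constant on each block and vanishes on the first one. Since $N=n^{2\beta+1}$, it follows that

$$\sum_iz_i^2\theta_i^2+N\sum_{j>m}a_j^2\le\kappa^2n\sum_{j>\eta n}b_j^2a_j^2\le\kappa^2(q+\eta)\,n .\tag{3.2}$$

By (2.1) and (2.6), there is $R$ such that $\Omega=\{|\zeta|\le R\sqrt n\}$ has probability at least $1-e^{-(E+1)n}$. On $\Omega$ we have $|Z|=O(\sqrt n)$, by (2.2) and (3.2). Let $G$ be an independent standard normal vector in $\mathbb R^m$. For a sufficiently large constant $R'$, on $\Omega$,

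$$\mathbb E_G\big[e^{\sqrt t\langle G,Z\rangle};\,|G|\le R'\sqrt n\big]=e^{t|Z|^2/2}\,P_G\{|G+\sqrt tZ|\le R'\sqrt n\}\ge\tfrac12e^{t|Z|^2/2}.$$

By (2.1), (2.5) and Lemma 2.3, $\log\mathbb E_fe^{\langle c,\zeta\rangle}\le\frac12\sum\sigma_ic_i^2$ for $|c|\le R'\sqrt{tn}$ and large $N$. We apply this to $c_i=\sqrt t\,w_iG_i$ and then integrate over all $G$:

$$\begin{aligned}
\mathbb E_f\big[e^{t|Z|^2/2};\Omega\big]
&\le2\,\mathbb E_G\exp\sum_i\Big(\frac t2\sigma_iw_i^2G_i^2-\sqrt t\,(1-w_i)\theta_iG_i\Big)\\
&=2\prod_iD_i^{-1/2}\exp\frac{t(1-w_i)^2\theta_i^2}{2D_i}
\ \le\ 2\prod_iD_i^{-1/2}e^{tz_i^2\theta_i^2/2}.
\end{aligned}$$

The last step is (2.2). By Markov's inequality and (3.2), the probability to be estimated is at most

$$e^{-(E+1)n}+2\exp\Big\{-\frac{tn}2\big(r-\kappa^2(q+\eta)\big)-\frac12\sum_i\log D_i\Big\}.\tag{3.3}$$

The function $\Gamma(z,\gamma)=-\log(1-\gamma w(z,\gamma)^2)$ is continuous for $\gamma<1$ and nondecreasing in $\gamma$. Lemmas 2.2 and 2.3 give
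$$\limsup_N\Big(-\frac1n\sum_i\log D_i\Big)\le\eta\sum_{k=1}^{k_0}\int\Gamma\big((1-\eta)\kappa\xi_{k-1}^\beta,\ t(g+7\eta)\big)\,d\omega .$$
As $\eta\to0$, this Riemann sum tends to $t\kappa^{-1/\beta}\int g\Psi(tg)\,d\omega$. For $\eta$ small enough, (3.1) and (3.3) yield the result. ∎

**Proposition 3.2.** — *Let $g\in\mathcal F$ be strictly positive. Consider a channel with $\mathsf J<Q-J(g)$, and let $r<\mathsf L$. For any sequence of estimators,*
$$p_N:=\sup_{f\in\mathcal F}P_f\{N\|\hat f-f\|^2>rn\}\ge e^{-(\mathsf K+o(1))n}.$$
*If the channel has $\alpha=1$ and $v=0$, then $p_N\to1$.*

*Proof.* — We shall use twice the elementary inequality

$$P_1(\mathcal A)\log\frac1{P_2(\mathcal A)}\le \mathrm{KL}(P_1,P_2)+\log2,\tag{3.4}$$

where $\mathrm{KL}$ is the Kullback divergence and $\mathcal A$ is any event.

*a) A modified experiment.* Refine the partition of the channel so that

$$\sum_k\xi_k^{2\beta}(\xi_k-\xi_{k-1})\int\tau(\xi_k,g)^2\,d\omega<Q-J(g).\tag{3.5}$$

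Take $e_i,\lambda_i$ from Lemma 2.2. For $i\in I_k$, let $\tau_i,\alpha_i,v_i,\mathsf l_i,\mathsf k_i$ be the values at $(\xi_k,\lambda_i)$. These numbers are uniformly bounded, and $n^{-1}\sum\mathsf l_i\to\mathsf L$, $n^{-1}\sum\mathsf k_i\to\mathsf K$.

Let $U,U'$ be independent standard normal vectors in $\mathbb R^m$. Put $\theta_i=\tau_iU_i$ and $\nu_i=\alpha_i\theta_i+\sqrt{v_i}\,U_i'$. Choose $R$ so that the event $\{\max(|\theta|,|\nu|)\ge R\sqrt n\}$ has probability at most $e^{-n}$. We call it the exceptional event.

For $c\in\mathbb R^m$, let $\bar c$ be its projection onto the ball of radius $R\sqrt n$, and put
$$f_c=g+N^{-1/2}\sum_i\bar c_ie_i .$$
By (2.1), $\sup_c\|f_c-g\|_\infty\le\varepsilon_N\to0$. For large $N$ the $f_c$ are therefore densities, uniformly bounded away from zero.

Let $\tilde P$ be the law of $(U,U',X)$ when, given $(U,U')$, the sample $X$ has density $f_\nu$. Define
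$$y_i=N^{-1/2}\sum_l\Big(e_i(X_l)-\int e_ig\,d\mu\Big),\qquad \hat\theta_i=\sqrt N\,(\hat f-g,e_i).$$
Given $(U,U')$, the variable $y_i$ has mean $\bar\nu_i$ and variance at most $\lambda_i+\varepsilon_N$.

The integrands below are bounded by polynomials in $N$, $|U|$ and $|U'|$. By Schwarz's inequality, the exceptional event contributes $o(1)$ to their expectations.

Consider the event
$$\mathcal A=\{|\theta|\le R\sqrt n,\ \ J(f_\theta)\le Q,\ \ |\hat\theta-\theta|^2>rn\}.$$
On it, $f_\theta\in\mathcal F$ and $N\|\hat f-f_\theta\|^2>rn$.

*b) We show that $\tilde P(\mathcal A)\to1$.* Outside the exceptional event, $J(f_\theta)$ is the sum of $J(g)$, a linear term in $\theta$ and a quadratic term in $\theta$. The linear form is centered, with variance $O(b_m^2J(g)/N)=O(1/n)$. The quadratic term is at most $(1+o(1))\,n^{-1}\sum_k\xi_k^{2\beta}\sum_{I_k}\theta_i^2$, which tends in probability to the left side of (3.5). Thus the first two conditions in $\mathcal A$ hold with probability tending to one.

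Let $q_y$ be the probability on $(U,U')$ with density proportional to
$$\exp\Big\{-\tfrac12|U|^2-\tfrac12|U'|^2-\sum_i\frac{(y_i-\nu_i)^2}{2\lambda_i}\Big\}.$$
This is the posterior distribution in $m$ independent copies of (2.7). It is Gaussian, with covariance at most the identity. Up to a term depending only on $X$, the logarithm of the density of $\tilde P(\cdot\mid X)$ with respect to $q_y$ is the locally Lipschitz function
$$S(\nu)=\sum_l\log f_\nu(X_l)+\sum_i\frac{(y_i-\nu_i)^2}{2\lambda_i}.$$

The logarithmic Sobolev inequality [8] states that $\mathrm{KL}(p,q)\le\frac12\int|\nabla\log(dp/dq)|^2\,dp$ for a Gaussian law $q$ with covariance at most the identity. Since $\nu$ is a bounded linear function of $(U,U')$,
$$\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P(\cdot\mid X),q_y\big)\le C\,\tilde{\mathbb E}|\nabla_\nu S|^2 .$$
For $|\nu|<R\sqrt n$, the identity $\int e_i\,d\mu=0$ gives
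$$\frac{\partial S}{\partial\nu_i}=N^{-1/2}\sum_l\Big(h_i(X_l)-\int h_if_\nu\,d\mu\Big),\qquad h_i=e_i\Big(\frac1{f_\nu}-\frac1{\lambda_i}\Big).$$
Its conditional second moment is at most $C\|(g-\lambda_i)e_i\|^2+C\varepsilon_N^2$. By Lemma 2.2, the sum over $i$ is $o(n)$.

Let $P'$ be the law in which $X$ has its $\tilde P$-distribution and $(U,U')$ has conditional law $q_y$. We have just proved that $\mathrm{KL}(\tilde P,P')=o(n)$. Under $q_y$, the $\theta_i$ are independent normal variables with variances $\mathsf l_i$. Whatever their means, for $u>0$,
$$P'\{|\hat\theta-\theta|^2\le rn\}\le e^{urn}\prod_i(1+2u\mathsf l_i)^{-1/2}\le\exp\Big\{urn-u\sum\mathsf l_i+u^2\sum\mathsf l_i^2\Big\}.$$
Since $r<\mathsf L$, a small fixed $u$ makes this at most $e^{-cn}$ for some $c>0$. By (3.4), the $\tilde P$-probability of the same event tends to zero. Hence $\tilde P(\mathcal A)\to1$.

If $\alpha=1$ and $v=0$, then $\nu=\theta$ and $p_N\ge\tilde P(\mathcal A)$. This proves the last assertion of the proposition.

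*c) Return to the original experiment.* Define a law $P$ as follows. The vector $U$ is standard normal. Given $U$, the sample has density $f_\theta$. Given $(U,X)$, the vector $U'$ has law $q_y(\cdot\mid U)$. Since $\mathcal A$ depends only on $(U,X)$, we have $P(\mathcal A)\le p_N$.

Bayes' formula in (2.7) gives
$$\log\frac{d\tilde P}{dP}=\sum_l\log\frac{f_\nu}{f_\theta}(X_l)+\sum_i\Big[-\frac12\log\Big(1+\frac{v_i}{\lambda_i}\Big)-\frac{(y_i-\alpha_i\theta_i)^2}{2(\lambda_i+v_i)}+\frac{(y_i-\nu_i)^2}{2\lambda_i}\Big].$$

Both $f_\nu$ and $f_\theta$ are uniformly close to $g$, and the variables $\nu_i-\theta_i$ are independent and centered. So the first sum has $\tilde P$-expectation
$$\frac{1+o(1)}2\sum_i\big((1-\alpha_i)^2\tau_i^2+v_i\big)\int\frac{e_i^2}g\,d\mu+o(1).$$
By Lemma 2.2, replacing each integral by $1/\lambda_i$ causes a total error $o(n)$.

Put $d_i=\tilde{\mathbb E}(y_i-\nu_i)^2$. Uniformly in $i$, we have $d_i\le\lambda_i+o(1)$ and $\tilde{\mathbb E}(y_i-\alpha_i\theta_i)^2=v_i+d_i+o(1)$. The two quadratic terms in the bracket therefore have total expectation
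$$\frac{v_i(d_i-\lambda_i)}{2\lambda_i(\lambda_i+v_i)}+o(1)\le o(1).$$
We obtain $\mathrm{KL}(\tilde P,P)\le\sum\mathsf k_i+o(n)=(\mathsf K+o(1))n$. The proposition follows from (3.4) and $\tilde P(\mathcal A)\to1$. ∎

**Proposition 3.3.** — *Assume only (H2). Let $g\in\mathcal F$ be continuous and strictly positive, with $J(g)<Q$. If $\ell_N\to\infty$ and $\ell_N=o(N)$, then*
$$\liminf N\,r_N(e^{-\ell_N})/\ell_N\ge2\|g\|_\infty .$$

*Proof.* — Fix $0<\varepsilon<1$. In Lemma 2.2, a positive proportion of the $\lambda_i$ lie in any given neighbourhood of $\|g\|_\infty$, and all but $o(n)$ of the norms $\|(g-\lambda_i)e_i\|$ are small. Hence there is a fixed finite combination $e$ of $\phi_1,\phi_2,\dots$ with
$$\|e\|=1,\qquad I:=\int\frac{e^2}g\,d\mu\le\frac1{\|g\|_\infty}+\varepsilon .$$
Let $h^2=2(1-\varepsilon)\ell_N/(NI)$. For large $N$, both $f_\pm=g\pm he$ belong to $\mathcal F$.

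Under $P_g$, each variable $\log(dP_g/dP_{f_\pm})$ has mean $(1-\varepsilon+o(1))\ell_N$ and variance $O(\ell_N)$. For any estimator, one of the two events $\{\|\hat f-f_\pm\|\ge h\}$ has $P_g$-probability at least $1/2$. Its probability under the corresponding $P_{f_\pm}$ is then at least $\frac14e^{-(1-\varepsilon/2)\ell_N}>e^{-\ell_N}$. Thus $r_N(e^{-\ell_N})\ge h^2$, and we let $\varepsilon\to0$. ∎

We can now prove the main result.

**THEOREM 3.4.** — *Assume (H1) and (H2). Let $0<\delta_N<1$, with $\limsup\delta_N<1$ and $\ell_N=\log(1/\delta_N)=o(N)$. Then*
$$r_N(\delta_N)\sim\frac nN\,\rho\Big(\frac{\ell_N}n\Big),\qquad n=N^{1/(2\beta+1)} .$$
*In particular, $r_N(\delta_N)\sim2B\ell_N/N$ if also $\ell_N/n\to\infty$.*

*Proof.* — Passing to subsequences, we may suppose that $\ell_N/n\to E\in[0,\infty]$. By Lemma 2.1, it suffices to prove that $Nr_N(\delta_N)/n\to\rho(E)$ when $E<\infty$, and that $Nr_N(\delta_N)/\ell_N\to2B$ when $E=\infty$.

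*Upper bound, $E<\infty$.* Let $r>\rho(E)$. Proposition 3.1 applies to every $g\in\mathcal F$. Cover $\mathcal F$ by finitely many balls of $C(\mathcal X)$, with centers $g_k$ and radii $\eta_{g_k}/3$, and let $\eta$ be the smallest radius. For a sufficiently large fixed $m_0$, uniform convergence of the Fourier series and Hoeffding's inequality give
$$\sup_{f\in\mathcal F}P_f\{\|\hat f_{m_0,N}-f\|_\infty>\eta\}\le Ce^{-cN}.$$

Use the estimator $\hat f^{g_k}$, where $k$ is the first index such that $\|\hat f_{m_0,N}-g_k\|_\infty\le2\eta_{g_k}/3$, or $k=1$ if there is none. Outside the event just estimated, such an index exists and satisfies $\|f-g_k\|_\infty\le\eta_{g_k}$. Sum the bounds of Proposition 3.1 over the indices with this last property. The deviation exceeds $rn/N$ with probability at most $Ce^{-cN}+Ce^{-(E+c)n}$, which is less than $\delta_N$ for large $N$.

*Lower bound, $E<\infty$.* Let $r<\rho(E)$. By Lemma 2.1, there is a strictly positive $g$ with $q=Q-J(g)>0$ and $\rho(g,q,E)>r$. Apply Proposition 3.2 to the channel of Lemma 2.5. If $E>0$, then $\mathsf K<E$. If $E=0$, then $p_N\to1$. In both cases $p_N>\delta_N$ for large $N$, whatever the estimators. Hence $r_N(\delta_N)\ge rn/N$.

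*The case $E=\infty$.* The lower bound follows from Proposition 3.3, since $\|g\|_\infty$ may be taken arbitrarily close to $B$.

For the upper bound, fix $0<\varepsilon<1$ and use $\hat f_{m,N}$, where $m$ is the first integer with $b_m^2\ge N/(\varepsilon\ell_N)$. The squared bias is at most $\varepsilon Q\ell_N/N$. We have $m\to\infty$ and $m\asymp(N/\ell_N)^{1/(2\beta)}=o(\ell_N)$. By (2.1), $K_m\ell_N/N\to0$. Inequality (2.6) now gives
$$P_f\Big\{|\zeta|^2>\frac{2B(1+\varepsilon)}{(1-\varepsilon)^2}\,\ell_N\Big\}\le e^{-(1+\varepsilon+o(1))\ell_N}\le\delta_N$$
uniformly on $\mathcal F$. It remains to let $\varepsilon\to0$. ∎

**Corollary 3.5.** — *Assume (H1) and (H2). For every $r>\rho(0)$,*
$$\lim_{N\to\infty}\frac1n\log\ \inf_{\hat f}\ \sup_{f\in\mathcal F}P_f\Big\{\|\hat f-f\|^2>\frac{rn}N\Big\}=-\rho^{-1}(r).$$
*If $\limsup\delta_N<1$, then $r_N(\delta_N)\to0$ if and only if $\log(1/\delta_N)=o(N)$.*

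*Proof.* — For the first assertion, apply the theorem to $\delta_N=e^{-En}$, with $E$ on either side of $\rho^{-1}(r)$.

The sufficiency in the second assertion follows from the theorem and (2.4). Conversely, suppose that along a subsequence $\ell_N\ge cN$ and $r_N(\delta_N)\to0$. Put $\varepsilon_N=N^{-1/2}+r_N(\delta_N)^{1/2}$. Proposition 3.3 with $g=1$ gives $r_N(\delta_N)\ge r_N(e^{-N\varepsilon_N})\ge\varepsilon_N$ for large $N$, which is impossible. ∎

*Remark.* — The estimators may be projected onto $\mathcal F$ in $L^2(\mu)$, which makes them densities without increasing the deviation. They depend on $\{b_j\}$, on $Q$ and on the confidence level. We make no claim of adaptation to these parameters.

## 4. EXAMPLES AND APPLICATIONS

In all cases Schwarz's inequality gives

$$B\le1+\Big(Q\sup_x\sum_jb_j^{-2}\phi_j(x)^2\Big)^{1/2}.\tag{4.1}$$

Equality holds when the right side is at most $2$, because the constraint $f\ge0$ is then automatic.

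**a)** Let $\mathcal X$ be a compact connected Riemannian manifold of dimension $p$, without boundary, and let $\mu$ be its normalized volume. Let the $\phi_j$ be eigenfunctions of $-\Delta$, with eigenvalues $0=\Lambda_0<\Lambda_1\le\cdots$. The local Weyl law [10] gives $\Lambda_j\sim c\,j^{2/p}$ and $\sum_{j\le m}\phi_j(x)^2\sim m$, uniformly in $x$.

Take $b_j=(\Lambda_j/c)^{s/2}$. Then $\mathcal F$ is the set of densities in a Sobolev ball of order $s$, and $\beta=s/p$. A dyadic summation proves (H1) for $s>p/2$. The first limit in (H2) holds with $\omega=\mu$.

For the second limit we need $\|(I-P_m)gP_m\|_{HS}^2=o(m)$. By uniform approximation, $g$ may be supposed smooth. Then
$$\sum_j(\Lambda_j-\Lambda_i)^2(g\phi_i,\phi_j)^2=\|(\Delta g)\phi_i+2\nabla g\cdot\nabla\phi_i\|^2\le C(1+\Lambda_i).$$
Each index $i\le(1-\varepsilon)m$ thus contributes $O(1/\Lambda_m)$ to the sum over $j>m$. The other indices contribute at most $(\varepsilon m+1)\|g\|_\infty^2$ in all, and the row $j=0$ contributes at most $\|g\|^2$. This proves (H2) for every $s>0$.

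Theorem 3.4 therefore applies for all $s>p/2$. Since $\int g\,d\omega=1$,
$$\rho(0)=\big((2\beta+1)Q\big)^{\frac1{2\beta+1}}\Big(\frac\beta{\beta+1}\Big)^{\frac{2\beta}{2\beta+1}},$$
which is Pinsker's constant.

This example includes the trigonometric system on a torus and the spherical harmonics. In these two cases the addition formula shows that the sum in (4.1) equals $\sum b_j^{-2}$ at every point. Hence, if $Q\sum b_j^{-2}\le1$ and $n\ll\log(1/\delta_N)\ll N$,
$$r_N(\delta_N)\sim\frac2N\Big(1+\Big(Q\sum_jb_j^{-2}\Big)^{1/2}\Big)\log\frac1{\delta_N}.$$

**b)** The condition $s>p/2$ in the preceding example cannot be weakened. Suppose that $0<s\le p/2$. Let $H_u(x_0,x)\ge0$ be the heat kernel with respect to $\mu$, and put
$$h(x)=\int_\varepsilon^1u^{p/2-1}\big(H_u(x_0,x)-1\big)\,du .$$
This function is smooth, has mean zero, and satisfies $h\ge-2/p$. Its coefficients are $m_j\phi_j(x_0)$, with $0\le m_j\le C\Lambda_j^{-p/2}$. Therefore
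$$J(h)\le C'\sum_jm_j\phi_j(x_0)^2=C'h(x_0).$$
Since $H_u(x_0,x_0)\asymp u^{-p/2}$, we have $h(x_0)\to\infty$ as $\varepsilon\to0$.

For small $\varepsilon$, the functions $g=1+h(x_0)^{-3/4}h$ are strictly positive densities, with $J(g)\to0$ and $\|g\|_\infty\to\infty$. Proposition 3.3 gives
$$N\,r_N(e^{-En})/n\to\infty\qquad\text{for every }E>0 .$$
So no finite limit of the form (1.2) exists at these levels.

**c)** Let $\mathcal X=[-1,1]$, $d\mu=dx/2$ and $\phi_j=\sqrt{2j+1}\,p_j$, where $p_j$ is the Legendre polynomial. Take $b_j=j^\beta$ with $\beta>1$. As $|p_j|\le1$, hypothesis (H1) holds.

The theorem of Grenander and Szegő ([7], p. 116; Theorem 4.1 of [12]) states that, for continuous $g$ and every integer $k\ge1$,
$$\frac1m\operatorname{tr}A_m(g)^k\to\frac1\pi\int_{-1}^1\frac{g(x)^k}{\sqrt{1-x^2}}\,dx .$$
Thus (H2) holds, $\omega$ being the arcsine law. Theorem 3.4 applies, and
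$$\rho(0)=\max_{g\in\mathcal F}\ \big((2\beta+1)(Q-J(g))\big)^{\frac1{2\beta+1}}\Big(\frac{\beta}{\pi(\beta+1)}\int_{-1}^1\frac{g(x)\,dx}{\sqrt{1-x^2}}\Big)^{\frac{2\beta}{2\beta+1}} .$$

For $g=1+\varepsilon\phi_2$ we have $\int g\,d\omega=1+\varepsilon\sqrt5/4$ and $J(g)=O(\varepsilon^2)$. The constant $\rho(0)$ is therefore strictly larger than Pinsker's. For this system the uniform density is not least favourable, even at a fixed confidence level.

## 5. ASYMPTOTIC BEHAVIOUR OF THE LEAST FAVOURABLE DENSITIES

We call $g$ *least favourable at exponent $E$* if it attains the supremum in (1.1). The name is justified by the local nature of Section 3. Proposition 3.1 concerns a uniform neighbourhood of $g$, and the proof of Proposition 3.2 uses only densities converging uniformly to $g$.

**THEOREM 5.1.** — *Assume (H1) and (H2), with $\omega=\mu$.*

*(i) There is $E_0>0$ such that, for $0\le E\le E_0$, the uniform density is the only least favourable one. For these $E$,*
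$$\rho(E)=\inf_{0<t\le1}\Big\{\frac{2E}t+(2\beta+1)\,Q^{\frac1{2\beta+1}}\Big(\frac{\Psi(t)}{2\beta}\Big)^{\frac{2\beta}{2\beta+1}}\Big\}.$$

*(ii) For $E>0$, every least favourable density satisfies $\|g\|_\infty\ge B-C_0/(2E)$, where $C_0$ is the constant in (2.4). In particular, for $E>C_0/(2(B-1))$ none of them is uniform.*

*Proof.* — The function $\psi(\gamma)=\gamma\Psi(\gamma)$ is twice continuously differentiable on $[0,1/2]$. For $t\le1/(2B)$, expand $\psi(tg)$ about $t$. The linear term has integral zero because $\omega=\mu$, and $\|g-1\|^2\le J(g)/b_1^2$. Hence
$$\int g\Psi(tg)\,d\mu\le\Psi(t)\big(1+CtJ(g)\big),$$
and consequently
$$T\big(g,Q-J(g),t\big)\le T(1,Q,t)\exp\Big\{\frac{J(g)}{2\beta+1}\Big(2\beta Ct-\frac1Q\Big)\Big\}.$$
So there is $t_0\in(0,1/(2B)]$ such that

$$T\big(g,Q-J(g),t\big)<T(1,Q,t)\qquad(0\le t\le t_0,\ g\ne1).\tag{5.1}$$

The case $t=0$ proves (i) for $E=0$.

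Since $\Psi$ is strictly increasing, for $t>t_0$ the expression minimized in $\rho(1,Q,E)$ exceeds $T(1,Q,t_0)$, and $T(1,Q,t_0)>\rho(1,Q,0)$. By continuity in $E$, the minimum is therefore attained at some $t\le t_0$ when $E>0$ is small. This $t$ is admissible for every $g\in\mathcal F$. Then (5.1) gives $\rho(g,Q-J(g),E)<\rho(1,Q,E)$ for $g\ne1$, which proves (i).

If $g$ is least favourable, (2.4) gives $2BE\le\rho(E)\le2\|g\|_\infty E+C_0$. This proves (ii). ∎

On a torus or a sphere, the statistical problem is invariant under a transitive group of isometries. Theorem 5.1 shows that its least favourable density shares this invariance for small $E$ and loses it for large $E$. We have not determined the exponent at which the change occurs.
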